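\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}
\newcommand{\m}{\mathcal}

\title{On Randomly Projected Single Linkage Clustering:\\ A Short Proof of the Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single linkage clustering (SLC) of $N$ points need not inspect all pairwise distances. Schneider and Vlachos showed that, under a local density condition, $O(\log N)$ recursive partitions along random lines reveal the exact dendrogram and minimum spanning tree (MST) with high probability. We prove this theorem, for the same algorithm and with the same hypothesis and running time, from one binomial identity and one fact about triangles. We also show that their companion bound for parameter-free clustering is false as stated, and we prove a corrected version.
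\end{abstract}

\section{Introduction}

The single linkage dendrogram of $N$ points in $\mathbb{R}^d$ is determined by only $N-1$ distances, yet the classical algorithms compute all $\binom N2$ of them. Random projections offer a way to find the relevant ones. The RP-SLC algorithm of Schneider and Vlachos \cite{SV} cuts the data along random lines into sets of fewer than $m=\mathit{minPts}$ points, repeats this $O(\log N)$ times, and compares only points that share a set.

Their main guarantee \cite[Theorem 6.3]{SV} involves a density parameter $B(c)$. This is the largest number of points in a ball that is centered at a data point and has radius $c$ times the longest MST edge at that point. If
\[
B(c_B)\le m/c_B \qquad\text{for } c_B=c_1\log^2(N/m),
\]
then with high probability RP-SLC returns the exact SLC in time $O(Nm\log N\,(d+\log N))$.

This paper contributes the following:
\begin{itemize}
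\item A short, self-contained proof of this guarantee, for every constant $c_1>0$ and the whole range of $m$ (Theorem \ref{thm:main}). The proof also works with $\log(N/m)$ in place of $c_B$.
\item A counterexample to the parameter-free bound \cite[Theorem 6.4]{SV}, which therefore cannot be proved as stated (Theorem \ref{thm:lower}). We recover the bound, with a different stopping rule, when the radii in $B$ are measured by the longest edge of the whole tree (Theorem \ref{thm:free}).
\end{itemize}
Average linkage is outlined in \cite{SV} without a formal theorem, and we make no claim about it.

\subsection{Overview}

Run the partitioning for $J$ rounds. If each round cuts a given MST edge with probability at most $\varepsilon$, then its endpoints are still together with probability at least $(1-\varepsilon)^J$. We subtract the probability that the partitioning has not finished, which decays like $4^{-J}$ (Section \ref{sec:part}). For an MST edge we may always take $\varepsilon\le 1/2$ (Section \ref{sec:prop}), so the first term dominates after $O(1+\log(N/m))$ rounds. Section \ref{sec:analysis} carries out this subtraction and completes the proof. Section \ref{sec:free} treats the parameter-free question and is not needed for the main theorem.

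\section{Related Work}

SLC can be computed with $O(N^2)$ distance evaluations \cite{Sibson}. Faster Euclidean algorithms exist in low dimension \cite{AESW}, and locality-sensitive hashing (LSH) gives approximate trees in high dimension \cite{HIM}.

In \cite{SV} the recursion depth is bounded by a Chernoff bound for each point. The number of points projected between the endpoints of an edge is then bounded in expectation and by Markov's inequality. Finally, the splitting points are analyzed conditionally on this number being small at all levels. We need none of these steps. One expectation bounds the depth for all points at once. Exposing the splitting point \emph{before} the line makes both the count and the conditioning unnecessary.

The closest other analysis is that of Dasgupta and Sinha \cite{DS}, for nearest neighbor search. Their trees cut at a fractile in $[1/4,3/4]$, which bounds the depth by construction. They too count the points projected in between. They then integrate a Markov bound and sum over the levels. The resulting bound concerns a different splitting rule, and it is void once the sum exceeds one. In \cite{Yan} another splitting rule is analyzed under assumptions on the widths of the cells.

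Our ingredients are classical. The probability that a random hyperplane separates two vectors is as in \cite{GW}. Its use for three projected points appears in \cite{Kleinberg,DS,SV}, and our estimate for a distant point is \cite[Corollary 2]{DS}. The binomial identity is the one used in the textbook bound on the height of a random search tree \cite[Section 12.4]{CLRS}. What we add is the way they are combined, which rests on the bound $\varepsilon\le1/2$.

In Section \ref{sec:free}, the lower bound hides one short red--blue pair, as is done for doubling metrics in \cite[Theorem 7.4]{ANOY}. The pair is hidden in Lenz's configuration of two orthogonal circles (see \cite{Erdos}). The algorithm uses the LSH family of \cite{DIIM}. Stopping on the basis of the best candidate found so far comes from \cite{Dong}, and requiring half of the hash tables to have few collisions comes from \cite{CPT}.

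\section{Preliminaries}

The input is a set $\m P$ of $N$ points in $\mathbb{R}^d$ with Euclidean distance $D$. As in \cite{SV}, all pairwise distances are distinct, so the MST is unique. An MST edge is never the longest edge of a cycle. The SLC is the list of MST edges in order of length. Kruskal's algorithm produces this list from any set of edges that contains the MST.

Logarithms are to base $2$. Arithmetic on reals and drawing a random number take unit time. An event holds \emph{whp} if it has probability at least $1-N^{-a}$ for all sufficiently large $N$, where $a$ is any prescribed constant. The constant $c_0$ below and the constants in the $O$-notation may depend on $a$ and $c_1$.

\section{Partitioning of Data}\label{sec:part}

We state the Partition algorithm of \cite{SV} in rounds, one for each level of the recursion. A set is \emph{active} if it has at least $m$ points.

\begin{quote}
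\textbf{Partition$(\m P,m)$.} Start with the single set $\m P$. While there is an active set, perform the following round. Draw a uniformly random unit vector $L$. In each active set $\m S$, independently draw a uniformly random \emph{pivot} $R\in\m S$, and split $\m S$ into $\{Q\in\m S: L\cdot Q\le L\cdot R\}$ and the rest.
\end{quote}

\begin{theorem}\label{thm:depth}
For $7\le m\le N$, the probability that an active set remains after $j$ rounds is at most $(eN/m)^7\,4^{-j}$.
\end{theorem}

The proof counts the groups of seven points that are still together. Seven is the group size that yields the factor $1/4$.

\begin{proof}
A set of $n$ points splits into parts of sizes $t$ and $n-t$, where the rank $t$ of the pivot is uniform in $\{1,\dots,n\}$. We have
\[
\frac1n\sum_{t=1}^n\left[\binom t7+\binom{n-t}7\right]
=\frac1n\left[\binom{n+1}8+\binom n8\right]
=\frac{2n-6}{8n}\binom n7\le\frac14\binom n7 .
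\]
So after $j$ rounds the sum of $\binom{|\m S|}7$ over all active sets has expectation at most $4^{-j}\binom N7\le4^{-j}(eN/7)^7$. If an active set remains, this sum is at least $\binom m7\ge(m/7)^7$. Apply Markov's inequality.
\end{proof}

A round costs $O(dN)$. Taking $j$ to be a large multiple of $\log N$ gives:

\begin{corollary}\label{co:time}
For $m\ge7$, a total of $O(\log N)$ runs of Partition take time $O(dN\log^2N)$ whp.
\end{corollary}

\section{Data Properties}\label{sec:prop}

The following is the density parameter of \cite{SV}, where $B(c)$ is written $|B(\m P,c)|$.

\begin{definition}\label{def:B}
Let $\ell(P)$ be the length of the longest MST edge at $P$. For $c>0$, let
\[
B(P,c)=\{Q\in\m P: D(P,Q)\le c\,\ell(P)\},\qquad B(c)=\max_{P\in\m P}|B(P,c)|.
\]
\end{definition}

\begin{theorem}\label{thm:split}
Let $\{P,T\}$ be an MST edge, let $P,T\in\m S\subseteq\m P$, and let $c>0$. One split of $\m S$ separates $P$ from $T$ with probability at most
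\[
\frac12\min\left\{1,\ \frac{B(c)}{|\m S|}+\frac1c\right\}.
\]
\end{theorem}

The reason is that every other point sees an MST edge at an acute angle, and a distant point sees it at a small one.

\begin{proof}
Fix the pivot $R$. If $R\in\{P,T\}$, the edge is cut with probability $1/2$, by the symmetry $L\mapsto-L$. Otherwise it is cut when the hyperplane $L^\perp$ separates $P-R$ from $T-R$. This has probability $\alpha/\pi$, where $\alpha=\angle PRT$, as one sees in a plane containing the two vectors. Since $PT$ is not the longest side of the triangle $PRT$, we have $\alpha<\pi/2$. So no pivot cuts the edge with probability above $1/2$. This settles the case $c\le1$.

Let $c>1$ and $R\notin B(P,c)$, so that $R\ne P,T$. The distance from $P$ to the line $RT$ is $D(P,R)\sin\alpha\le D(P,T)$. Hence
\[
\frac\alpha\pi\le\frac{\sin\alpha}2\le\frac{D(P,T)}{2D(P,R)}\le\frac1{2c}.
\]
The pivot lies in $B(P,c)$ with probability at most $B(c)/|\m S|$. Averaging over $R$ gives the claim.
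\end{proof}

\section{Single Linkage Clustering and Minimum Spanning Tree}

A run of Partition \emph{keeps} a pair of points if both lie in the same final set. The algorithm of \cite{SV} is as follows.

\begin{quote}
\textbf{RP-SLC$(\m P,m)$.} Make $\lceil c_0\log N\rceil$ independent runs of Partition$(\m P,m)$. Compute the distances of all kept pairs, and apply Kruskal's algorithm to these pairs.
\end{quote}

\subsection{Analysis of the algorithm}\label{sec:analysis}

\begin{theorem}\label{thm:keep}
Let $7\le m\le N$ and $c>0$, and suppose that $B(c)\le m/c$. Put $\varepsilon=\min\{1/2,1/c\}$. One run of Partition keeps a given MST edge with probability at least $2^{-14}(m/N)^{14\varepsilon}$.
\end{theorem}

\begin{proof}
Let $J=\lceil7\log(N/m)\rceil+12$. Only sets with at least $m$ points are split. So by Theorem \ref{thm:split}, each round cuts the edge with probability at most $\varepsilon$, whatever happened before. The endpoints are therefore together after $J$ rounds with probability at least $(1-\varepsilon)^J$.

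By Theorem \ref{thm:depth} and $e^7<2^{11}$, the run is unfinished after $J$ rounds with probability at most $2^{J-1}4^{-J}=\frac12\,2^{-J}$. So the edge is kept with probability at least
\[
(1-\varepsilon)^J-\tfrac12\,2^{-J}\ \ge\ \tfrac12(1-\varepsilon)^J\ \ge\ \tfrac12\,4^{-\varepsilon J}\ \ge\ 2^{-14}(m/N)^{14\varepsilon}.
\]
Here we used $\varepsilon\le1/2$, the inequality $1-x\ge4^{-x}$ on $[0,1/2]$, and $J\le7\log(N/m)+13$.
\end{proof}

The main theorem follows by repetition.

\begin{theorem}[{Schneider and Vlachos \cite[Theorem 6.3]{SV}}]\label{thm:main}
Let $c_1>0$ be any constant and $c_B=c_1\log^2(N/m)>0$. If $B(c_B)\le m/c_B$, then whp RP-SLC returns the SLC, and thus the MST, in time $O(Nm\log N\,(d+\log N))$.
\end{theorem}

\begin{proof}
If $m>N$, all pairs are kept and the claim is immediate. Let $m<N$. Since $B(c_B)\ge1$, we have $m\ge c_B$. Thus $m\ge\sqrt N$ or $m\ge\frac{c_1}4\log^2N$. In both cases $m\ge\log N\ge7$ for large $N$.

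Apply Theorem \ref{thm:keep} with $c=c_B$. As $\varepsilon\le1/\sqrt{c_B}$, we have $\varepsilon\log(N/m)\le1/\sqrt{c_1}$. So each run keeps a given MST edge with probability at least the constant $\gamma=2^{-14-14/\sqrt{c_1}}$. The probability that some MST edge is never kept is at most $N(1-\gamma)^{c_0\log N}$. For $c_0$ large enough, the output is therefore correct whp.

The runs keep $O(Nm\log N)$ pairs. Each pair costs $O(d)$ for its distance and $O(\log N)$ in Kruskal's algorithm. The partitioning takes time $O(dN\log^2N)$ whp by Corollary \ref{co:time}. This is within the bound because $m\ge\log N$.
\end{proof}

For $c=\log(N/m)$, Theorem \ref{thm:keep} gives probability at least $2^{-14}$. So the square in $c_B$ is not needed.

\subsection{Parameter-free clustering}\label{sec:free}

Algorithm 3 of \cite{SV} doubles $m$ until a stopping condition holds. It is claimed to be correct whp and to take time $O(dN\log N\,(B(c_B)+\log N))$, where $c_B\le c_1\log^2N$ \cite[Theorem 6.4]{SV}. The argument relies on \cite[Theorem 6.2]{SV} for pairs outside the MST. There, Definition \ref{def:B} is used as if the radius were set by the longest edge of the whole tree. We first show that the claim itself fails.

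Call an algorithm \emph{partition-based} if it reads the coordinates in only two ways. It may evaluate a distance, at cost $d$. It may also obtain the sets produced by Partition after each point has been displaced by an independent, uniformly oriented vector. It chooses the threshold and the common length of these vectors before each run. Algorithm 3 of \cite{SV} is partition-based.

\begin{theorem}\label{thm:lower}
Fix $c_1>0$. For infinitely many $N$ there is an input $X$ of $N$ points in dimension $d=N$, with $B(c_1\log^2N)=O(\log^3N)$, that has the following property. Every partition-based SLC algorithm with error probability at most $1/4$ on all inputs takes time $\Omega(dN^2)$ on $X$ with probability at least $1/4$.
\end{theorem}

The claimed time on $X$ would be $O(dN\log^4N)$. In the construction, two dense clusters are joined at a sparse place, and the algorithm must rule out a slightly shorter link between their dense parts.

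\begin{proof}
\emph{The configuration.} Let $n$ be large, $c=c_1\log^2(3n)$ and $z_t=\frac1n(1+\frac1{4c})^t$. Let $h=O(\log^3n)$ be the first index with $z_h\ge2c$. In $\mathbb{C}\times\mathbb{C}\times\mathbb{R}$, the red points form a circle $\{(\omega,0,0):\omega^n=1\}$ with a stalk $\{(1,0,z_t):0\le t\le h\}$ attached at $(1,0,0)$. The blue points are obtained by swapping the first two coordinates. So $2n\le N\le3n$. All red--blue distances are at least $\sqrt2$. Equality holds for the $n^2$ red--blue \emph{circle pairs} and for the two tips of the stalks.

Suppose the distances are changed very slightly, so that they become distinct and the tips are the closest red--blue pair. Neighbors along a circle or stalk are at distance less than $1$. Any other pair of one color is longer than each edge of a path of neighbors joining it. So the MST consists of the tip pair and of edges between neighbors. If $P$ is on a circle or at height $z_0$, then $B(P,c)$ has radius $O(c/n)$ and contains $O(c)$ circle points. At height $z_t$ with $0<t<h$ the radius is about $z_t/4$, and at a tip it is about $\sqrt2c<z_h$. These balls contain no circle point. Hence $B(c)=O(c+h)=O(\log^3N)$.

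\emph{Realizing the changes.} Add a tiny positive multiple of the identity to the Gram matrix of the configuration. Let $X_0\subset\mathbb{R}^N$ consist of the columns of the square root of this matrix. A symmetric pair of off-diagonal entries controls exactly one distance, and the square root is continuous on positive definite matrices. So for any $\eta>0$, every sufficiently small change of the distances is realized by moving each point of $X_0$ by at most $\eta$. Choose $X$ in this way, with distinct distances and with the tips as the closest red--blue pair. For each circle pair $f$, choose $X_f$ likewise, with the same distances as $X$ except that $f$ is shortened to become the closest red--blue pair. The MST of $X_f$ contains $f$, and that of $X$ does not.

\emph{Indistinguishability.} Run the algorithm on $X$ and $X_f$ with the same random choices for $\tau=dn^2/10$ steps. Until $f$ is evaluated, the executions can diverge only at a comparison of two projections. This requires
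\[
|L\cdot(P-Q)+L\cdot(U_P-U_Q)|\le2\eta
\]
for some line $L$ and distinct $P,Q\in X_0$ with displacements $U_P,U_Q$. Given the history before the current run of Partition, the second term is independent of $L$, by rotational invariance. The first term has a fixed continuous distribution. So the probability tends to $0$ with $\eta$, uniformly in the choices of the algorithm. Fix $\eta$ so that these events, over at most $\tau$ runs of at most $\tau$ rounds each, have total probability at most $1/10$.

Suppose the algorithm halts on $X$ within $\tau$ steps with probability above $3/4$. Then it does so with the correct answer with probability above $1/2$. It evaluates at most $n^2/10$ distances in $\tau$ steps, so some circle pair $f$ is among them with probability at most $1/10$. On $X_f$ it then returns the wrong tree with probability above $\frac12-\frac1{10}-\frac1{10}>\frac14$, a contradiction.
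\end{proof}

We turn to what can be proved. For $m\le N$, let $k=k(m)=\lfloor\log(N/m)\rfloor+1$. Applying Theorems \ref{thm:depth} and \ref{thm:split} to each range of set sizes shows that $m$ need only exceed $B$ by a constant factor.

\begin{lemma}\label{le:fine}
If $7\le m\le N$ and $B(20k)\le m/40$, then one run of Partition keeps a given MST edge with probability at least $1/2$. Hence RP-SLC$(\m P,m)$ is correct whp.
\end{lemma}

\begin{proof}
Let $P$ be an endpoint and $0\le i<k$. When the size of the set containing $P$ first lies in $[2^im,2^{i+1}m)$, apply Theorem \ref{thm:depth} to this set with threshold $2^im$. The expected number of rounds spent in this range is at most $\sum_{j\ge0}\min\{1,(2e)^74^{-j}\}<10$. By Theorem \ref{thm:split}, the edge is cut with probability at most
\[
\sum_{i=0}^{k-1}10\cdot\frac12\left(\frac1{40\cdot2^i}+\frac1{20k}\right)\le\frac12 .\qedhere
\]
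\end{proof}

So doubling $m$ finds the right tree early, and the obstacle is knowing when to stop. For this we use grids. A \emph{grid of width $w$} assigns to $P$ the cell $(\lfloor g_j\cdot P/w+u_j\rfloor)_{j=1}^k$. Here the $g_j$ are standard Gaussian vectors and the $u_j$ are uniform in $[0,1)$, all independent. Two points at distance $x$ differ in a given coordinate with probability at most $x/w$, since a standard Gaussian has mean absolute value below $1$. They agree in it with probability at most $w/x$, since its density is below $1/2$.

\begin{quote}
\textbf{Parameter-free SLC.} Start with $m=7\lceil\log N\rceil$ and repeat the following, doubling $m$ each time.
\begin{enumerate}
\item If $m>N$, return the SLC computed from all pairs.
\item Run RP-SLC$(\m P,m)$. If the result is not a spanning tree, go to the next $m$. Otherwise let $r$ be the length of its longest edge.
\item Draw $\lceil c_0\log N\rceil$ grids of width $4kr$. Call a grid \emph{light} if at most $4Nm$ pairs share a cell. If at least half of the grids are light, return the SLC computed from the pairs that share a cell in a light grid.
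\end{enumerate}
\end{quote}
In place of Kruskal's algorithm we use that of Fredman and Tarjan \cite{FT}, which finds a minimum spanning forest of $E$ edges on $N$ vertices in time $O(E+N\log N)$. We then sort the edges of the forest.

Let $\ell$ be the length of the longest MST edge, and define $B^*(c)\ge B(c)$ as in Definition \ref{def:B} with $\ell$ in place of $\ell(P)$. Let $M$ be the least integer $m\in[7,N]$ with $B^*(20k(m))\le m/40$, or $M=N$ if there is none. This inequality persists as $m$ grows. Note that $M\le40B^*(20\log N)$.

\begin{theorem}\label{thm:free}
On every input, whp the parameter-free algorithm returns the SLC in time $O(dN\log N\,(M+\log N))$ and space $O(dN+N\log N\,(M+\log N))$.
\end{theorem}

\begin{proof}
By Hoeffding's inequality, among $\lceil c_0\log N\rceil$ independent events of probability at least $3/4$, whp more than half occur. We use this twice.

\emph{Correctness.} Every spanning tree has an edge of length at least $\ell$, so $r\ge\ell$. A grid thus separates a given MST edge with probability at most $k\ell/(4kr)\le1/4$. So whp, in every execution of step 3, each MST edge lies within a cell in more than half of the grids. If the algorithm stops there, one of these grids is light.

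\emph{Stopping.} Suppose $B^*(20k)\le m/40$. By Lemma \ref{le:fine}, whp $r=\ell$. Two points at distance above $20k\ell$ then share a cell with probability at most $5^{-k}\le m/N$. The expected number of pairs sharing a cell is at most $\frac N2(m/40+m)\le Nm$. So each grid is light with probability at least $3/4$, and whp the algorithm stops. In view of step 1, whp the last value of $m$ is $O(M+\log N)$.

\emph{Cost.} To find the cells of a grid and their sizes, sort the points by a random real linear combination of their cell coordinates. This distinguishes the cells almost surely, and the grid costs $O(dN\log N)$ in all. Distances are computed for only $O(Nm\log N)$ pairs. By Corollary \ref{co:time} and $m\ge\log N$, an iteration whp takes time $O(dNm\log N)$ and space $O(dN+Nm\log N)$. The times form a geometric series.
\end{proof}

The bound in \cite{SV} is derived in terms of $m^*/c_B$, which is then identified with $B(c_B)$. Here $m^*<N$ is a threshold that satisfies the density condition and $c_B=c_1\log^2(N/m^*)$. Theorem \ref{thm:free} gives this bound with $B^*$ in place of $B$, because $B^*(c_B)\le m^*/c_B$ implies $M=O(m^*/c_B)$. Indeed, if $c_B$ exceeds a suitable constant, then $m=\lceil40m^*/c_B\rceil$ has $k(m)\le\sqrt{c_B/c_1}+\log c_B\le c_B/20$, so $M\le m$. Otherwise $m^*/c_B=\Omega(N)$, while $M\le N$.

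\begin{thebibliography}{99}\small

\bibitem{AESW} P.~K. Agarwal, H.~Edelsbrunner, O.~Schwarzkopf, and E.~Welzl. Euclidean minimum spanning trees and bichromatic closest pairs. \emph{Discrete \& Computational Geometry}, 1991.

\bibitem{ANOY} A.~Andoni, A.~Nikolov, K.~Onak, and G.~Yaroslavtsev. Parallel algorithms for geometric graph problems. In \emph{STOC}, 2014. arXiv:1401.0042.

\bibitem{CPT} T.~Christiani, R.~Pagh, and M.~Thorup. Confirmation sampling for exact nearest neighbor search. arXiv:1812.02603, 2018.

\bibitem{CLRS} T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein. \emph{Introduction to Algorithms}, 3rd edition. MIT Press, 2009.

\bibitem{DS} S.~Dasgupta and K.~Sinha. Randomized partition trees for exact nearest neighbor search. In \emph{COLT}, 2013. arXiv:1302.1948.

\bibitem{DIIM} M.~Datar, N.~Immorlica, P.~Indyk, and V.~S. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. In \emph{SoCG}, 2004.

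\bibitem{Dong} W.~Dong, Z.~Wang, W.~Josephson, M.~Charikar, and K.~Li. Modeling LSH for performance tuning. In \emph{CIKM}, 2008.

\bibitem{Erdos} P.~Erd\H{o}s. On sets of distances of $n$ points in Euclidean space. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, 1960.

\bibitem{FT} M.~L. Fredman and R.~E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. \emph{Journal of the ACM}, 1987.

\bibitem{GW} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{Journal of the ACM}, 1995.

\bibitem{HIM} S.~Har-Peled, P.~Indyk, and R.~Motwani. Approximate nearest neighbor: Towards removing the curse of dimensionality. \emph{Theory of Computing}, 2012.

\bibitem{Kleinberg} J.~M. Kleinberg. Two algorithms for nearest-neighbor search in high dimensions. In \emph{STOC}, 1997.

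\bibitem{SV} J.~Schneider and M.~Vlachos. On randomly projected hierarchical clustering with guarantees. In \emph{SDM}, 2014. Numbering follows the full version, arXiv:1401.5814.

\bibitem{Sibson} R.~Sibson. SLINK: An optimally efficient algorithm for the single-link cluster method. \emph{The Computer Journal}, 1973.

\bibitem{Yan} D.~Yan, Y.~Wang, J.~Wang, H.~Wang, and Z.~Li. K-nearest neighbor search by random projection forests. arXiv:1812.11689, 2018.

\end{thebibliography}

\end{document}
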